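\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathscr{A}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\Cov}{Cov}

\title{A sharp threshold for the dominance ratio of local search\\ in bipartite boolean quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many solutions a local optimum of the bipartite boolean quadratic programming problem (BBQP) must dominate, when a move may flip up to $\alpha$ variables on one side and any number on the other. For $m+n$ variables, $m\le n$, the answer changes abruptly at the radius $\alpha^*=\frac13\bigl(m+n-\sqrt{m^2-mn+n^2}\bigr)$. Local optima are guaranteed to be no worse than average if and only if $\alpha\ge\alpha^*$. Below $\alpha^*$ the worst-case dominance ratio is exponentially small in $(\alpha-\alpha^*)^2/m$, and we determine it within a factor $mn$. Above $\alpha^*$ it is exponentially close to one in the same quantity, and the order of the exponent is best possible. For $m=n$ the transition occurs at $n/3$, where the neighborhood still contains an exponentially small fraction of the solutions. In this case the dominance ratio at radius $n/3+\theta\sqrt n$, $\theta\le0$, tends to $\Phi(9\theta/\sqrt8)$, where $\Phi$ is the standard normal distribution function. In particular, its limit at the threshold is $\frac12$. The same formula is shown to fail for every $\theta>0$.
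\end{abstract}

\section{Introduction}

Let $Q=(q_{ij})$ be a real $m\times n$ matrix with $m\le n$, and let $c\in\mathbb R^m$ and $d\in\mathbb R^n$ be row vectors. These data define the \emph{bipartite boolean quadratic programming problem} (BBQP):
\begin{align*}
\text{Maximize}\quad & f(x,y)=x^TQy+cx+dy\\
\text{subject to}\quad & x\in\{0,1\}^m,\ y\in\{0,1\}^n.
\end{align*}
The model covers the maximum weight biclique problem and the computation of the cut norm~\cite{AN}. See~\cite{PSK} for further applications.

Once one of the vectors $x,y$ is fixed, the other is easy to optimize. This suggests the neighborhood $\N^\alpha$ of a solution $(x^0,y^0)$, which consists of all $(x,y)$ such that $x$ differs from $x^0$ in at most $\alpha$ positions \emph{or} $y$ differs from $y^0$ in at most $\alpha$ positions. We call $\alpha$ the \emph{radius}. Radius $0$ corresponds to the alternating algorithm, and radii $1$ and $2$ are used in practical heuristics~\cite{GYPK,KP}.

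A solution \emph{dominates} every solution whose objective function value is not larger than its own. Counting dominated solutions is an established way to assess heuristics~\cite{AGK,GP}. Punnen, Sripratak and Karapetyan~\cite{PSK} introduced this analysis for BBQP. They proved that a solution which is no worse than the average value $\A(f)$ dominates at least a quarter of all solutions, and that local search attains this guarantee when run from two specially chosen starting points. For arbitrary starting points their results are mostly negative. On square instances, a local optimum for $\N^\alpha$ can be worse than average for radii as large as $n/5$. They also note that the alternating algorithm dominates $2^m+2^n-1$ solutions, which is the size of its neighborhood.

Local optima that are worse than average were later exhibited for the bipartite quadratic assignment problem by \'Custi\'c and Punnen~\cite{CP}, and for the bilinear assignment problem by Sokol et al.~\cite{SCPB}. In the positive direction, Grover~\cite{Gr} showed for several other problems that local optima are no worse than average, and Barvinok and Stephen~\cite{BS} studied how the values of a quadratic assignment problem are distributed around the global optimum.

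A comparison with the average says little about the rank of a solution. A solution below the average may still beat most solutions, and one above it may lose to three quarters of them. We therefore ask directly: \emph{how many solutions must a local optimum for $\N^\alpha$ dominate?} Let the \emph{dominance number} $\D(m,n,\alpha)$ be the least number of solutions dominated by such a local optimum, over all $m\times n$ instances. The \emph{dominance ratio} is
\[
\R(m,n,\alpha)=2^{-(m+n)}\D(m,n,\alpha).
\]
We know of no earlier lower bound on $\D(m,n,\alpha)$ other than $|\N^\alpha|$. For $m=n$ and $\alpha=\lfloor tn\rfloor$, that bound gives an exponentially small ratio for every $t<\frac12$.

In this paper we show that the dominance ratio jumps from nearly $0$ to nearly $1$ at the \emph{critical radius}
\[
\alpha^*=\alpha^*(m,n)=\frac{m+n-\sqrt{m^2-mn+n^2}}{3},
\]
which equals $n/3$ when $m=n$. Section~\ref{s:avg} gives a tight bound on the value of a local optimum and shows that $\alpha^*$ is exactly the radius from which local optima are no worse than average. Section~\ref{s:below} determines the dominance number within a factor $mn$ and shows that, below $\alpha^*$, the ratio decays exponentially in $(\alpha-\alpha^*)^2/m$. Our main result, Theorem~\ref{t:above} in Section~\ref{s:above}, is that
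\[
\R(m,n,\alpha)\ge 1-\exp\bigl(-\kappa(\alpha-\alpha^*)^2/m\bigr)\qquad\text{for }\alpha\ge\alpha^*,
\]
with an absolute constant $\kappa>0$, and that the exponent has the right order. Thus on square instances every local optimum of radius $0.34n$ dominates all but an exponentially small fraction of the solutions, whereas one of radius $0.33n$ may dominate only an exponentially small fraction. In Section~\ref{s:window} we find, for $m=n$, the exact limit of the ratio in the lower half of the transition window. For the upper half we obtain only bounds.

The following notation is used. The radius $\alpha$ is an integer with $0\le\alpha<m$, since for $\alpha\ge m$ every local optimum is optimal. We put
\[
\rho_1=\frac{\alpha}{m-\alpha},\qquad \rho_2=\frac{\alpha}{n-\alpha},\qquad \rho=\rho_1+\rho_2,\qquad \Delta=|\alpha-\alpha^*|.
\]
As a function of a real $\alpha\in[0,m)$, the quantity $\rho$ is increasing and equals $1$ at $\alpha^*$. Since $\rho_2\le\rho_1$, it follows that $m/3\le\alpha^*<m/2$ and $\alpha^*\le n/3$. The sum of the components of $x$ is $|x|$, the constant vectors are $\zero$ and $\one$, and $z^+=\max\{z,0\}$. For a function $g$ on the solutions, $\A(g)$ is its average and $\Pr(g\le0)$ is the fraction of solutions where it is nonpositive. Finally, $\Phi$ is the standard normal distribution function.

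\section{Average value of solutions and the critical radius}\label{s:avg}

Call $g$ \emph{biaffine} if it is a BBQP objective function plus a constant. We evaluate such functions at fractional points as well. A biaffine $g$ is \emph{$\alpha$-capped} if
\begin{equation}\label{e:cap}
g(x,y)\le0\quad\text{whenever }|x|\le\alpha\text{ or }|y|\le\alpha.
\end{equation}
If \eqref{e:cap} holds for 0-1 vectors, then it holds on $[0,1]^m\times[0,1]^n$, because $\{x\in[0,1]^m:|x|\le\alpha\}$ has 0-1 vertices, and likewise for $y$.

Let $(x^0,y^0)$ be any solution and let $f^0$ be the best value in its neighborhood. After complementing variables we may assume $(x^0,y^0)=(\zero,\zero)$. Then $g=f-f^0$ is $\alpha$-capped, and $(x^0,y^0)$ is a local optimum precisely when $g(\zero,\zero)=0$. All our lower bounds on dominance are proved for arbitrary $\alpha$-capped functions. They therefore hold already for the best solution found in \emph{one} search of the neighborhood, from any starting point.

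\begin{lemma}\label{l:basic}
Let $g$ be $\alpha$-capped.
\begin{itemize}
\item[(a)] $g(\zero,y)\le-\rho_1g(x,y)$ and $g(x,\zero)\le-\rho_2g(x,y)$ for every solution $(x,y)$.
\item[(b)] If $u,v\in[0,1]$ and $uv\le\rho_1(1-u)v+\rho_2u(1-v)$, then $g(u\one,v\one)\le0$. In particular, $\A(g)\le0$ when $\alpha\ge\alpha^*$.
\item[(c)] If $\alpha\le\alpha^*$, then $4\A(g)\le(1-\rho)\bigl(g(\one,\one)-g(\zero,\zero)\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $0\ge g(\frac\alpha mx,y)=\frac\alpha mg(x,y)+(1-\frac\alpha m)g(\zero,y)$. This and the symmetric inequality give (a). Next, $g(u\one,v\one)$ equals
\[
(1-u)(1-v)\,g(\zero,\zero)+(1-u)v\,g(\zero,\one)+u(1-v)\,g(\one,\zero)+uv\,g(\one,\one).
\]
If $g(\one,\one)\le0$, all four terms are nonpositive. In every case, (a) gives
\begin{equation}\label{e:corner}
g(u\one,v\one)\le(1-u)(1-v)\,g(\zero,\zero)+\bigl(uv-\rho_1(1-u)v-\rho_2u(1-v)\bigr)g(\one,\one),
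\end{equation}
which proves the first claim of (b) when $g(\one,\one)>0$. Since $\A(g)=g(\frac12\one,\frac12\one)$, the second claim follows. Also, \eqref{e:corner} gives $4\A(g)\le g(\zero,\zero)+(1-\rho)g(\one,\one)$. This implies (c), because $g(\zero,\zero)\le0$ and $\rho\le1$.
\end{proof}

The coefficient of $g(\one,\one)$ in \eqref{e:corner} points to a worst-case instance. Take $q_{ij}=1+\rho$, $c_i=-\rho_2n$ and $d_j=-\rho_1m$ for all $i,j$. The objective function is
\begin{equation}\label{e:inst}
f_\alpha(x,y)=|x||y|-\rho_1(m-|x|)|y|-\rho_2|x|(n-|y|).
\end{equation}
It is affine in each of $|x|$ and $|y|$, and it is nonpositive at the corners of the rectangles $[0,\alpha]\times[0,n]$ and $[0,m]\times[0,\alpha]$. Hence $(\zero,\zero)$ is a local optimum, of value $0$. The optimal value is $mn$ and the average value is $(1-\rho)mn/4$.

\begin{theorem}\label{t:value}
Let $f^*$ be the optimal value and let $f^0$ be the value of a local optimum for $\N^\alpha$. Then
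\[
f^0-\A(f)\ \ge\ \frac{\rho-1}{\rho+3}\,\bigl(f^*-\A(f)\bigr),
\]
with equality for the local optimum $(\zero,\zero)$ of $f_\alpha$. All local optima of all $m\times n$ instances are no worse than average if and only if $\alpha\ge\alpha^*$.
\end{theorem}

\begin{proof}
Place the local optimum at $(\zero,\zero)$ and let $g=f-f^0$. Let $(x^*,y^*)$ be optimal and put $g^*=f^*-f^0$. Local optimality forces $c\le\zero$ and $d\le\zero$. By Lemma~\ref{l:basic}(a),
\[
g(\zero,\one)\le g(\zero,y^*)\le-\rho_1g^*,\qquad g(\one,\zero)\le g(x^*,\zero)\le-\rho_2g^*.
\]
Therefore $4\A(g)=g(\zero,\one)+g(\one,\zero)+g(\one,\one)\le(1-\rho)g^*$, which rearranges to the stated inequality. The remaining claims follow from the values computed for $f_\alpha$.
\end{proof}

For $m=n$ the factor in Theorem~\ref{t:value} is $(3\alpha-n)/(3n-\alpha)$. So the radius $n/5$ of \cite[Theorem 7]{PSK} can be raised to any integer below $n/3$, and no further.

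\section{Dominance properties below the critical radius}\label{s:below}

The local optimum $(\zero,\zero)$ of $f_\alpha$ dominates exactly
\[
W(m,n,\alpha)=\sum\binom mr\binom ns
\]
solutions, where the sum is over all $r,s$ with $rs\le\rho_1(m-r)s+\rho_2r(n-s)$. No instance is much worse. The proof averages over cyclic shifts, as \'Custi\'c et al.~\cite{CSPB} did for the bilinear assignment problem.

\begin{theorem}\label{t:count}
$W(m,n,\alpha)/(mn)\le\D(m,n,\alpha)\le W(m,n,\alpha)$.
\end{theorem}

\begin{proof}
Only the lower bound needs proof. Let $g$ be $\alpha$-capped. Shifting the coordinates of $x$ and of $y$ cyclically and independently partitions the set $\{f_\alpha\le0\}$ into orbits of size at most $mn$. The average of $g$ over the orbit of $(x,y)$ is $g(\frac{|x|}m\one,\frac{|y|}n\one)$, which is nonpositive by Lemma~\ref{l:basic}(b). So each of these orbits contains a solution with $g\le0$.
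\end{proof}

\begin{corollary}\label{c:count}
(a) We have $|\N^\alpha|\le\D(m,n,\alpha)\le|\N^\alpha|+(mn)^{\alpha(\alpha+1)}$, and $\D(m,n,\alpha)=|\N^\alpha|$ for $\alpha\le1$.

(b) Let $h$ be the binary entropy function. If $\alpha/n\to t\in(0,\frac13)$, then
\[
\frac1n\log_2\D(n,n,\alpha)\to\max\bigl\{h(u)+h(v):u,v\in[0,1],\ (1+t)uv\le t(u+v)\bigr\}<2.
\]
\end{corollary}

\begin{proof}
Suppose $f_\alpha(x,y)\le0$ with $r=|x|>\alpha$ and $s=|y|>\alpha$. This is impossible for $\alpha=0$. For $\alpha\ge1$ we have $\rho_1(m-r)<\alpha$ and $\rho_2(n-s)<\alpha$, so $(r-\alpha)(s-\alpha)<\alpha^2$. This is impossible for $\alpha=1$, and in general it forces $r,s<\alpha(\alpha+1)$. Part (a) follows.

For (b), put $u=r/n$ and $v=s/n$. The condition defining $W$ becomes $(1+\frac\alpha n)uv\le\frac\alpha n(u+v)$. The sum has at most $(n+1)^2$ terms, and each equals $2^{n(h(u)+h(v))}$ up to a polynomial factor. Shrinking a nonzero feasible $(u,v)$ slightly makes the constraint strict, so the limit follows from the continuity of $h$. The point $(\frac12,\frac12)$ is infeasible for $t<\frac13$.
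\end{proof}

In particular, the bound $2^m+2^n-1$ noted in \cite{PSK} is exact. At any fixed radius, local optimality certifies almost nothing outside the neighborhood. The next theorem shows how the ratio grows as $\alpha$ approaches $\alpha^*$.

\begin{theorem}\label{t:below}
If $\alpha\le\alpha^*$, then
\[
\frac1{16}\exp\Bigl(-\frac{2(3\Delta+1)^2}{m}\Bigr)\le\R(m,n,\alpha)\le2\exp\Bigl(-\frac{\Delta^2}{2m}\Bigr).
\]
The lower bound holds for $\Pr(g\le0)$ whenever $g$ is $\alpha$-capped.
\end{theorem}

\begin{proof}
By \eqref{e:inst}, $f_\alpha(x,y)>0$ if both $|x|/m$ and $|y|/n$ exceed $\rho/(1+\rho)$. Since $\rho/\alpha$ increases with $\alpha$, we have $\rho\le\alpha/\alpha^*\le1-2\Delta/m$. Hence $\rho/(1+\rho)\le\frac12-\frac{\Delta}{2m}$, and Hoeffding's inequality gives the upper bound.

Now let $g$ be $\alpha$-capped and put $\ell=\min\{\lceil3\Delta\rceil,m-\alpha\}$. Fix to zero a set $I$ of $\ell$ components of $x$ and a set $J$ of $\ell$ components of $y$. We claim that $g\le0$ on at least a quarter of the resulting subcube. This is clear if $\ell=m-\alpha$. Otherwise, the triangle inequality for the norm $(m,n)\mapsto\sqrt{m^2-mn+n^2}$ gives
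\[
\alpha^*(m-\ell,n-\ell)\le\alpha^*(m,n)-\ell/3\le\alpha.
\]
The restriction of $g$ is still $\alpha$-capped, so its average is nonpositive by Lemma~\ref{l:basic}(b). At least a quarter of the values of a biaffine function are at most its average \cite[Theorem 3]{PSK}, and the claim follows.

Choose $I$ and $J$ uniformly at random, and then a uniform point of the subcube. Let $\psi$ be the density of this point with respect to the uniform distribution. If $(I',J')$ is an independent copy of $(I,J)$, then $\A(\psi^2)=\E\,2^{|I\cap I'|}\cdot\E\,2^{|J\cap J'|}$. A fixed $k$-subset of $I$ lies in $I'$ with probability at most $(\ell/m)^k$. Hence $\E\,2^{|I\cap I'|}\le(1+\ell/m)^\ell\le e^{\ell^2/m}$, and the same bound holds for $J$. The Cauchy--Schwarz inequality now gives $\frac1{16}\le\Pr(g\le0)\,e^{2\ell^2/m}$.
\end{proof}

\section{Dominance properties above the critical radius}\label{s:above}

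For $\alpha\ge\alpha^*$, Theorem~\ref{t:value} and \cite[Theorem 3]{PSK} give a dominance ratio of at least $\frac14$. Comparison with the average alone cannot give more, since the constant $\frac14$ in \cite{PSK} is tight. The true ratio is much larger.

\begin{theorem}\label{t:above}
There are absolute constants $\kappa,C>0$ such that, for $\alpha^*\le\alpha<m\le n$,
\[
\frac1C\exp\Bigl(-\frac{C\Delta^2}{m}\Bigr)\le1-\R(m,n,\alpha)\le\exp\Bigl(-\frac{\kappa\Delta^2}{m}\Bigr).
\]
The upper bound holds for $\Pr(g>0)$ whenever $g$ is $\alpha$-capped.
\end{theorem}

Nothing is assumed about the coefficients of $g$, so its values need not be concentrated. We argue instead with the set $\{g>0\}$. If this set is large, it supports a distribution of high entropy. From that distribution we construct another one, supported on the region in \eqref{e:cap}, with the same expectations of all $x_i$, $y_j$ and $x_iy_j$. A biaffine function cannot be positive on the first support and nonpositive on the second.

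We use the sign variables $\xi=2x-\one$ and $\eta=2y-\one$. For a random solution with an arbitrary distribution, write
\[
a_i=\E\xi_i,\qquad b_j=\E\eta_j,\qquad \delta_j=\E\bigl|\E[\eta_j\mid\xi]\bigr|.
\]
Note that $|b_j|\le\delta_j$. Put $\gamma=10^{-5}$ and $L=10^4+1$; we do not try to optimize constants. The random solution is \emph{balanced} if $|a_i|\le\gamma$ and $\delta_j\le\gamma$ for all $i,j$.

The first lemma adapts the familiar idea of fixing a few coordinates of a high-entropy distribution so that the others become nearly uniform; see, for example, \cite{KMR}.

\begin{lemma}\label{l:cond}
Suppose $\Pr(g>0)=e^{-K}$. Then we can substitute constants for at most $4K/\gamma^2$ variables of $g$ so that the resulting function, regarded as a function of all $m+n$ variables, is positive on the support of a balanced random solution with $\sum_ia_i^2+\sum_j\delta_j^2\le4K$.
\end{lemma}

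\begin{proof}
Start with the uniform distribution on $\{g>0\}$. We condition on one variable at a time and then remove that variable. When $m'+n'$ variables remain, define
\[
\Psi_1=(m'+n')\ln2-H(\xi,\eta),\qquad \Psi_2=n'\ln2-H(\eta\mid\xi),
\]
where $H$ is entropy with natural logarithms. We have $0\le\Psi_2\le\Psi_1$, and initially $\Psi_1=K$. Pinsker's inequality and Jensen's inequality give
\begin{equation}\label{e:pinsker}
\ln2-H(\xi_i)\ge a_i^2/2,\qquad \ln2-H(\eta_j\mid\xi)\ge\delta_j^2/2.
\end{equation}

The chain rule describes the effect of conditioning, averaged over the value of the chosen variable. Conditioning on $\xi_i$ lowers $\Psi_1$ by $\ln2-H(\xi_i)$ and leaves $\Psi_2$ unchanged. Conditioning on $\eta_j$ does not raise $\Psi_1$ and lowers $\Psi_2$ by $\ln2-H(\eta_j\mid\xi)$. So while the distribution is not balanced, some value of some variable lowers $\Psi_1+\Psi_2$ by at least $\gamma^2/2$. The process stops after at most $4K/\gamma^2$ such steps.

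At that point, subadditivity of entropy and \eqref{e:pinsker} give $\sum a_i^2+\sum\delta_j^2\le2(\Psi_1+\Psi_2)\le4K$. Substitute the chosen values in $g$, and restore the removed variables as independent uniform signs. They have $a_i=0$ or $\delta_j=0$, and the other $a_i$ and $\delta_j$ do not change.
\end{proof}

The next lemma reproduces the covariances between $\xi$ and $\eta$, enlarged by a constant factor, with $\eta$ replaced by a nonnegative vector of small mean.

\begin{lemma}\label{l:amp}
Let $(\xi,\eta)$ be balanced and let $0\le\Lambda\le11$. There are random vectors $\zeta\in\{-1,1\}^m$ and $Y\in[0,1]^n$ such that, for all $i,j$,
\[
\E\zeta_i=0,\qquad \E Y_j\le L\delta_j/2,\qquad \E[\zeta_iY_j]=-\Lambda\Cov(\xi_i,\eta_j).
\]
\end{lemma}

\begin{proof}
Let $\varphi_j(\xi)=\frac12(\E[\eta_j\mid\xi]-b_j)$ and $e_j=\E|\varphi_j(\xi)|$. Then $|\varphi_j|\le1$, $e_j\le\delta_j$ and $\E[\xi_i\varphi_j(\xi)]=\frac12\Cov(\xi_i,\eta_j)$. Take copies $\xi^1,\dots,\xi^L$ of $\xi$ and uniform signs $\sigma_1,\dots,\sigma_L$, all independent. Define
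\[
\zeta_i=\operatorname{sign}\sum_{k=1}^L\sigma_k\xi_i^k,\qquad
Y_j'=\sum_{k=1}^L\bigl(-\sigma_k\varphi_j(\xi^k)\bigr)^+\prod_{l\ne k}\bigl(1-|\varphi_j(\xi^l)|\bigr).
\]
Since $L$ is odd, $\zeta_i$ is a uniform sign. The number $Y_j'$ is at most the probability of exactly one success in independent trials with success probabilities $|\varphi_j(\xi^k)|$. So $0\le Y_j'\le1$. Also $\E Y_j'\le Le_j/2$.

Condition on $\xi^1,\dots,\xi^L$ and $\sigma_k$. This determines the $k$th summand of $Y_j'$, while the signs $\sigma_l\xi_i^l$ with $l\ne k$ remain independent and uniform. The conditional mean of $\zeta_i$ is therefore $\beta\sigma_k\xi_i^k$, where
\[
\beta=2^{-(L-1)}\binom{L-1}{(L-1)/2}\ge\frac1{\sqrt{2(L-1)}}.
\]
For a real $z$ and a uniform sign $\sigma$ we have $\E[\sigma(-\sigma z)^+]=-z/2$. Consequently,
\[
\E[\zeta_iY_j']=-\tfrac14L\beta(1-e_j)^{L-1}\Cov(\xi_i,\eta_j).
\]
Here $L\beta\ge70$ and $(1-e_j)^{L-1}\ge1-(L-1)\gamma=0.9$, so $\frac14L\beta(1-e_j)^{L-1}>11$. Multiplying each $Y_j'$ by a suitable constant in $[0,1]$ gives $Y_j$.
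\end{proof}

For $t\in[\frac13,\frac12]$ let $T(t)=(1-2t)/(2-3t)$. This is the solution of $\frac t{1-t}+\frac{T}{1-T}=1$. In particular, $T(\alpha^*/m)=\alpha^*/n$.

\begin{lemma}\label{l:match}
Let $(x,y)$ be a balanced random solution and let $t\in[\frac13,\frac12]$. There is a random point $(x',y')\in[0,1]^m\times[0,1]^n$ such that $\E g(x',y')=\E g(x,y)$ for every biaffine $g$, and such that always
\[
|x'|\le tm+\sum_i|a_i|\qquad\text{or}\qquad|y'|\le T(t)\,n+L\sum_j\delta_j.
\]
\end{lemma}

\begin{proof}
Write $T=T(t)$. Let $(U,V)$ take the three values
\[
(2t-1,\,1),\qquad(1,\,2T-1),\qquad(-1,-1)
\]
with probabilities $w=\frac1{4(1-t)}$, $\frac1{4(1-T)}$ and $\frac14$. The equation defining $T$ shows that these sum to one and that $\E U=\E V=\E[UV]=0$. Moreover $\frac38\le w\le\frac12$ and $\E U^2\ge\frac12$. Let $\chi$ be the indicator of the first value.

Take $(\zeta,Y)$ from Lemma~\ref{l:amp} with $\Lambda=4/w<11$, independently of $(U,V)$. Put
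\[
\lambda_i=1-|a_i|,\qquad \bar\zeta=\frac{\sum_i\zeta_i}{\sum_i\lambda_i},\qquad
\nu_j=-\frac{w\,\E[\bar\zeta Y_j]}{4\,\E U^2},\qquad \omega_j=|b_j|+|\nu_j|+\E Y_j.
\]
Since $|\bar\zeta|\le1/(1-\gamma)$, we have $|\nu_j|\le\frac12\E Y_j$, and hence $\omega_j\le L\delta_j<\frac12$. Define $x'=(\one+\xi')/2$ and $y'=(\one+\eta')/2$ by
\begin{align*}
\xi_i'&=a_i+\lambda_iU+\tfrac14\chi\,(\zeta_i-\lambda_i\bar\zeta),\\
\eta_j'&=b_j+(1-\omega_j)V+\nu_jU-\chi\,(Y_j-\E Y_j).
\end{align*}

We first check the moments. The factors multiplying $\chi$ have mean zero and are independent of $(U,V)$. Thus $\E\xi_i'=a_i$, $\E\eta_j'=b_j$, and
\[
\Cov(\xi_i',\eta_j')=\lambda_i\nu_j\E U^2-\frac w4\E\bigl[(\zeta_i-\lambda_i\bar\zeta)Y_j\bigr]
=-\frac w4\E[\zeta_iY_j]=\Cov(\xi_i,\eta_j).
\]
So every biaffine function has the same expectation at the two random points.

Next we check the range. If $\chi=0$, then $|\xi_i'|\le|a_i|+\lambda_i=1$ and $|\eta_j'|\le|b_j|+1-\omega_j+|\nu_j|\le1$. If $\chi=1$, then $|U|\le\frac13$ and $V=1$. In that case $|\xi_i'|\le\gamma+\frac13+\frac14(1+\frac1{1-\gamma})<1$, and
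\[
\eta_j'=1-Y_j-\omega_j+(b_j+\nu_jU+\E Y_j)\in[-2\omega_j,1]\subseteq[-1,1].
\]

Finally, $\sum_i(\zeta_i-\lambda_i\bar\zeta)=0$, so $|x'|\le m(1+U)/2+\sum_i|a_i|$. This gives the first alternative for the first and third values of $(U,V)$. For the second value, $\eta_j'\le V+2\omega_j$, so $|y'|\le Tn+\sum_j\omega_j$. This gives the second alternative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:above}]
We prove the upper bound with $\kappa=10^{-11}$. Let $g$ be $\alpha$-capped, assume $\Delta>0$, and put $t=(\alpha^*+\Delta/2)/m$. If $t>\frac12$, then $\alpha>(m+\Delta)/2$. Since $g>0$ requires $|x|>\alpha$, Hoeffding's inequality gives $\Pr(g>0)\le\exp(-\Delta^2/(2m))$.

So let $t\in[\frac13,\frac12]$, which implies $\Delta\le m/3$. Suppose that $\Pr(g>0)=e^{-K}$ with $K\le\kappa\Delta^2/m$. Lemma~\ref{l:cond} fixes $\ell\le4K/\gamma^2<\Delta/4$ variables. It yields an $(\alpha-\ell)$-capped function $\tilde g$ and a balanced random solution $(x,y)$ with $\E\tilde g(x,y)>0$. By the Cauchy--Schwarz inequality,
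\[
\sum_i|a_i|\le2\sqrt{mK}\le\frac\Delta4,\qquad
L\sum_j\delta_j\le2L\sqrt{nK}\le\frac\Delta2\sqrt{\frac nm}\le\frac{\Delta n}{2m}.
\]
The derivative of $T$ is $-(2-3t)^{-2}$, which is at most $-1$ on $[\frac13,\frac12]$. Hence $T(t)\le\alpha^*/n-\Delta/(2m)$. It follows that
\[
tm+\sum_i|a_i|\le\alpha-\frac\Delta4\le\alpha-\ell,\qquad T(t)\,n+L\sum_j\delta_j\le\alpha^*\le\alpha-\ell.
\]
The random point of Lemma~\ref{l:match} therefore always satisfies $\tilde g(x',y')\le0$. This contradicts $\E\tilde g(x',y')=\E\tilde g(x,y)>0$.

For the lower bound we estimate $\Pr(f_\alpha>0)$. We have $f_\alpha(\one,y)>0$ whenever $|y|>\alpha$. Thus $\Pr(f_\alpha>0)\ge2^{-m}2^{-(\alpha+1)}\ge4^{-m}$, which suffices when $\Delta\ge m/100$.

If $\Delta<m/100$, then $\alpha\le0.51m$ and $\rho_2\le0.53$. On $[\alpha^*,\alpha]$ the derivative of $\rho$ is at most $2m/(m-\alpha)^2\le9/m$. Therefore
\[
\rho_1\le1-\rho_2+9\Delta/m\le(1-\rho_2)(1+20\Delta/m).
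\]
Consequently $|x|>m/2+5\Delta$ implies $\rho_1(m-|x|)<(1-\rho_2)|x|$. If also $|y|\ge n/2$, then $f_\alpha(x,y)>0$ by \eqref{e:inst}. The condition on $y$ has probability at least $\frac12$. The standard lower estimate for binomial tails, $\Pr(|x|>m/2+z)\ge C_0^{-1}e^{-C_0z^2/m}$ for $0\le z\le m/4$ and an absolute constant $C_0$, completes the proof.
\end{proof}

\section{Dominance ratio near the critical radius}\label{s:window}

By Theorems~\ref{t:below} and~\ref{t:above}, the transition takes place in a window of width of order $\sqrt m$. We now look inside this window for square instances.

\begin{theorem}\label{t:window}
Let $\theta$ be fixed, let $n\to\infty$, and let $\alpha=n/3+\theta\sqrt n+o(\sqrt n)$. If $\theta\le0$, then
\[
\R(n,n,\alpha)\to\Phi\bigl(9\theta/\sqrt8\bigr).
\]
If $\theta>0$, then $\frac12-o(1)\le\R(n,n,\alpha)\le\Phi(3\theta)+o(1)$.
\end{theorem}

In sign variables a biaffine function has the form $g=\mu+p\xi+p'\eta+\xi^TB\eta$. Its average is $\mu$, and its variance is the sum of the squares of the other coefficients. The \emph{influence} of a variable is the sum of the squared coefficients of the monomials containing it. A nonconstant $g$ is \emph{$\tau$-regular} if every influence is at most $\tau$ times the variance. We use two known results, stated here for degree two and $0<\tau<\frac14$.

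\begin{itemize}
\item \emph{Invariance principle} (Mossel, O'Donnell and Oleszkiewicz \cite[Theorem 2.1]{MOO}). If $g$ is $\tau$-regular, then replacing the uniform signs by independent standard normal variables changes the distribution function of $g$ by $O(\tau^{1/16})$, uniformly.
\item \emph{Regularity lemma} (Kane \cite[Proposition 15]{Ka}, refining Diakonikolas et al.~\cite{DSTW}). For every $g$ there is a decision tree on its variables, of depth $\tau^{-1}(\log\tau^{-1})^{O(1)}$, with the following property. With probability at least $1-\tau$, a uniform input reaches a leaf where the restriction of $g$ is $\tau$-regular or has one sign on a fraction at least $1-\tau$ of its inputs.
\end{itemize}

A regular quadratic function need not be approximately normal. The next lemma shows that being capped supplies what is missing.

\begin{lemma}\label{l:clt}
Let $m=n\to\infty$, $\theta\le0$ and $\alpha=n/3+\theta\sqrt n+o(\sqrt n)$, with $\alpha\le n/3$. If $g_n$ is $\alpha$-capped and $\tau_n$-regular, and $\tau_n\to0$, then $\liminf\Pr(g_n\le0)\ge\Phi(9\theta/\sqrt8)$.
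\end{lemma}

\begin{proof}
Drop the index $n$ and scale $g$ to have variance one. We have $1-\rho=(n-3\alpha)/(n-\alpha)=(\frac92|\theta|+o(1))/\sqrt n$. The difference between the values of $g$ at the solutions $(\one,\one)$ and $(\zero,\zero)$ is $2\sum p_i+2\sum p_j'\le2\sqrt{2n}$. Lemma~\ref{l:basic}(c) therefore gives
\begin{equation}\label{e:mean}
\mu\le9|\theta|/\sqrt8+o(1).
\end{equation}
Along a subsequence with $\mu\to-\infty$, Chebyshev's inequality gives $\Pr(g\le0)\to1$. So we may assume that $\mu$ is bounded.

We claim that the largest singular value $s$ of $B$ tends to zero. Otherwise $s\ge\varepsilon>0$ along a subsequence. Take unit vectors $z,z'$ with $Bz'=sz$ and $B^Tz=sz'$. The rows and columns of $B$ have norm at most $\sqrt\tau$, so all components of $z$ and $z'$ are at most $\sqrt\tau/\varepsilon=o(1)$ in absolute value. Fix $M>0$, and obtain $g_+$ and $g_-$ from $g$ by the substitutions
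\[
\xi_i\mapsto\pm Mz_i+(1-M|z_i|)\xi_i,\qquad \eta_j\mapsto\pm Mz_j'+(1-M|z_j'|)\eta_j,
\]
with the same sign throughout. For large $n$ these map $[-1,1]$ into itself and increase $|x|$ and $|y|$ by at most $M\sqrt n$. Hence $g_+$ and $g_-$ are $(\alpha-\lceil M\sqrt n\rceil)$-capped, and so is $(g_++g_-)/2$.

The function $(g_++g_-)/2$ has average $\mu+M^2s$. Its linear coefficients are $(1-M|z_i|)p_i$ and $(1-M|z_j'|)p_j'$, whose squares sum to at most one. The argument for \eqref{e:mean} now gives
\[
\mu+M^2\varepsilon\le9(|\theta|+M)/\sqrt8+o(1).
\]
Since $\mu$ is bounded, this is false for large $M$. The claim follows.

By the invariance principle we may replace the signs by normal variables. After a singular value decomposition of $B$, the function $g-\mu$ becomes $\sum_k(r_kG_k+r_k'G_k'+s_kG_kG_k')$. Here the $G_k,G_k'$ are independent standard normal variables, $\sum_k(r_k^2+r_k'^2+s_k^2)=1$, and $\max_ks_k\to0$. The characteristic function of this sum at $t$ is
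\[
\prod_k(1+t^2s_k^2)^{-1/2}\exp\Bigl(-\frac{t^2(r_k^2+r_k'^2)+2\mathrm it^3r_kr_k's_k}{2(1+t^2s_k^2)}\Bigr),
\]
which tends to $e^{-t^2/2}$. Thus $\Pr(g\le0)=\Phi(-\mu)+o(1)$, and \eqref{e:mean} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:window}]
We begin with the lower bound for $\theta\le0$. Let $g$ be $\alpha$-capped. By subtracting a small positive constant, we may assume that $g$ vanishes at no solution, without changing the set $\{g\le0\}$. Apply the regularity lemma with $\tau=n^{-1/4}$. The tree has depth $\ell=o(\sqrt n)$.

Regard the restriction at each leaf as a function of all $2n$ variables. It is $\alpha'$-capped for
\[
\alpha'=\min\{\alpha-\ell,\lfloor n/3\rfloor\}=n/3+\theta\sqrt n+o(\sqrt n).
\]
By Theorem~\ref{t:below}, it is negative on a fraction of the inputs that is bounded away from zero. So for large $n$, a restriction that has one sign on a fraction at least $1-\tau$ of its inputs is negative on that fraction. For the regular leaves, apply Lemma~\ref{l:clt} to the worst such leaf for each $n$. Averaging over the leaves gives $\Pr(g\le0)\ge\Phi(9\theta/\sqrt8)-o(1)$. The lower bound for $\theta>0$ follows because $\R$ is nondecreasing in $\alpha$.

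For the upper bounds, take a uniform solution and write $|x|=(n+G_1\sqrt n)/2$ and $|y|=(n+G_2\sqrt n)/2$. Then $G_1$ and $G_2$ are independent and asymptotically standard normal. By \eqref{e:inst},
\[
4n^{-3/2}f_\alpha(x,y)=G_1+G_2-\tfrac92\theta+o(1)
\]
in probability. Hence $\Pr(f_\alpha\le0)\to\Phi(9\theta/\sqrt8)$.

For $\theta>0$ we use a different instance, namely
\[
\hat f(x,y)=|x||y|-\alpha\,|x\vee y|,\qquad\text{where }|x\vee y|=|x|+|y|-x^Ty.
\]
If $\min\{|x|,|y|\}\le\alpha$, then $|x||y|\le\alpha\max\{|x|,|y|\}\le\alpha|x\vee y|$. So $(\zero,\zero)$ is a local optimum. The function $(u,v,w)\mapsto uv/w$ has value $\frac13$ and gradient $(\frac23,\frac23,-\frac49)$ at $(\frac12,\frac12,\frac34)$. The variable $\frac23(x_i+y_i)-\frac49(x_i\vee y_i)$ takes the values $0,\frac29,\frac29,\frac89$ with equal probability, so its variance is $\frac19$. By the central limit theorem and the delta method, $|x||y|/|x\vee y|$ is asymptotically normal with mean $n/3$ and variance $n/9$. Therefore $\Pr(\hat f\le0)\to\Phi(3\theta)$.
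\end{proof}

Since $3<9/\sqrt8$, the instance $f_\alpha$ is asymptotically the worst one throughout the lower half of the window, and nowhere in the upper half.

\section{Conclusion}

We have determined the radius at which local optimality for $\N^\alpha$ becomes a global guarantee for BBQP. The same radius $\alpha^*$ governs the comparison with the average and the dominance ratio, and the ratio passes from nearly $0$ to nearly $1$ within a window of order $\sqrt m$. For $m=n$, the neighborhood at this radius contains only a fraction $O(2^{-0.08n})$ of the solutions. Searching it by enumeration still takes exponential time, so the results describe what local optimality certifies and do not give a polynomial time algorithm.

Two questions remain open above the threshold. We have found the exponent in Theorem~\ref{t:above} only up to a constant factor, and our value of $\kappa$ is very small. We also do not know whether the bound $\Phi(3\theta)$ in Theorem~\ref{t:window} is the true limit for $\theta>0$. It would be interesting to see whether the argument of Section~\ref{s:above} yields similar thresholds for the exchange neighborhoods of \cite{CP,SCPB}.

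\end{document}
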